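# The Particle Cost of Floored Weights in Neural Bayesian Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, importance weights collapse onto one particle. Neural Bayesian Filtering (NBF) can in principle survive this, because its encoder reads log-weights as features and even a negligible weight says something about the observation. Its scalar log-weights, however, are floored $\tau$ nats below their maximum. We determine what such a floor costs. We consider bootstrap proposals in systems with arbitrary drift, additive isotropic Gaussian process noise, and $d$ coordinates observed in isotropic Gaussian noise, with the noise ratio fixed and $d\to\infty$. For every $\tau\ge1$, every encoder, and every generator, the total variation error tends to one when the number $n$ of particles satisfies
$$\log n\le c\Big(\log d+d\log\big(1+\tau^{-2}\log^2 d\big)\Big).$$
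This is tight up to the constant $c$ in linear Gaussian systems with bounded parameters and a fixed horizon. For independent standard Gaussian states and $\tau=o(\sqrt{d\log d})$, we find the leading constant. A constant floor thus forces superexponentially many particles, and a polynomial budget requires a range of order $\sqrt{d\log d}$ nats. The lower bound also holds, with $\tau=\log L$, for filters that are $L$-Lipschitz in the normalized weights, $L\ge d$. Separately, we give a memoryless density whose expected negative log-likelihood is below the values reported for NBF on pursuit–evasion with three and five evaders.

## 1 Introduction

A bootstrap particle filter learns about a new observation only through the weights of its particles. When many coordinates are observed, almost all the weight falls on one particle, and averages over the weighted set become useless (Bickel et al., 2008; Snyder et al., 2008).

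This is a failure of one estimator, and the information may still be in the set. Under a Gaussian likelihood, log-weights are scaled squared distances to the observation, so $d+1$ of them locate it exactly. A learned update could therefore succeed long after the effective sample size has fallen to one.

*Neural Bayesian Filtering* (Solinas et al., 2025) is such an update. It generates particles from an embedding, propagates and weights them, and embeds the result. Its authors isolate the information that the weighted set loses, and they leave bounding it open. They also restrict how scalar weights are read. Their implementation floors log-weights 30 nats below the maximum, and their consistency theorem assumes continuity in the weighted empirical measure.

We show that a floor, or a Lipschitz form of continuity, limits the filter in a way that no training can repair. The limit is governed by
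$$\Gamma(d,\tau)=\log d+d\log\Big(1+\frac{\log^2d}{\tau^2}\Big).$$
With bootstrap proposals, isotropic Gaussian noise, and $d$ directly observed coordinates, every filter needs $\log n=\Omega(\Gamma)$, whatever the drift (Theorem 4.2). In bounded linear Gaussian systems over a fixed horizon, $\log n=O(\Gamma)$ is enough (Theorem 4.4).

| Range $\tau$ of the log-weights | Order of $\Gamma(d,\tau)$ |
|---|---|
| constant | $d\log\log d$ |
| $\Theta(\log d)$ | $d$ |
| between $\log d$ and $\sqrt{d\log d}$ | $d\log^2d/\tau^2$ |
| at least $\sqrt{d\log d}$ | $\log d$ |

Earlier collapse results concern particular importance sampling estimators. To our knowledge, ours are the first tight bounds that cover every function of the floored weights and every choice of the particles to be propagated. The main step shows that exponentially many floored particles, each constraining the observation by an inequality, cannot make up for a shortage of unfloored ones.

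## 2 Background

### 2.1 Bayesian Filtering

States lie in $\mathbb R^{d_x}$ and observations in $\mathbb R^d$. They follow
$$x_t=u_t+\epsilon_t,\qquad u_t\sim Q_t(\cdot\mid x_{t-1}),\qquad y_t=Hx_t+\sigma\xi_t.\tag{1}$$
The noises $\epsilon_t,\xi_t$ are independent standard Gaussian vectors, and $HH^\top=I_d$. The initial law $b_0$ and the kernels $Q_t$ are arbitrary, so the drift may be nonlinear and may include random actions. We write $q_t$ for the exact forecast, the law of $x_t$ given $y_{1:t-1}$, and $b_t$ for the belief given $y_{1:t}$.

Limits are taken as $d\to\infty$ with $\sigma>0$ fixed. Everything else may vary with $d$ unless we say otherwise. Logarithms are natural. The Bhattacharyya coefficient $\mathrm{BC}(b,\rho)=\int\sqrt{b\rho}$ satisfies
$$\mathrm{TV}(b,\rho)\ge1-\mathrm{BC}(b,\rho),\qquad \mathrm{KL}(b\,\|\,\rho)\ge-2\log\mathrm{BC}(b,\rho).\tag{2}$$

Let $S_t$ be the set that NBF embeds at step $t$. Solinas et al. (2025, Proposition 4.1) split the expected log loss into the entropy of the belief, a model error, and the *lost information*
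$$\Lambda_t=\mathbb E\,\mathrm{KL}\big(b_t\,\|\,p(\cdot\mid S_t)\big).$$

### 2.2 Importance Weights in High Dimension

**Weight collapse.** For Gaussian models with spectrum bounded above and below, Bickel et al. (2008) prove that the largest normalized weight tends to one when $\log n\log d=o(d)$. Their analysis identifies $\sqrt{d/\log n}$ as the spacing of the top log-weights, and the same scale drives our counts. Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{\mathrm{KL}}$ samples when the log density ratio is concentrated. Agapiou et al. (2017) survey related bounds. None of these results constrains an arbitrary encoder.

**Top-$k$ logits.** The $k$ largest log-probabilities of a softmax give $k-1$ linear equations in its input, so $d+1$ generic ones determine a $d$-dimensional input (Carlini et al., 2024; Finlayson et al., 2024; Khanbayov and Kurban, 2026). We use this fact for our upper bounds. Counting equations does not give our lower bound, since it ignores the inequalities from the discarded entries and says nothing about approximate recovery.

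## 3 Reading Weighted Sets

Fix a step $t$ and write $y=y_t$. A filter chooses $n$ states using the past observations and its own randomness, which is independent of the episode. It propagates each independently through Eq. 1, obtaining $X_i'=U_i+\epsilon_i'$. Put
$$z_i=HX_i',\qquad r_i=|y-z_i|,\qquad \ell_i=-\frac{r_i^2}{2\sigma^2},\qquad w_i=\frac{e^{\ell_i}}{\sum_je^{\ell_j}}.$$
Let $\mathcal F$ be generated by the past observations, the $U_i$, and all of the filter's randomness up to this step except the $\epsilon'_i$. Let $\mathcal F'$ also include the $\epsilon_i'$. The filter outputs a distribution $\rho_t$. It *fails* if $\mathrm{TV}(b_t,\rho_t)\to1$ in probability, and it *succeeds* if the limit is zero.

**Floored filters.** A filter is *$\tau$-floored* if $\rho_t$ is a function of $\mathcal F'$ and the features
$$f_i=\max\{\ell_i-\max_j\ell_j,\,-\tau\}.$$
Particle $i$ is *active* if $f_i>-\tau$. We write $A$ for the set of active particles and $N=N_\tau$ for its size. NBF with $S_t=(X_i',f_i)_{i\le n}$ is $\tau$-floored for every encoder and generator, and so is its set posterior $p(\cdot\mid S_t)$. The class is much larger than NBF, since its members may know the system and remember every earlier observation.

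**Stable filters.** A filter is *$L$-stable* if $\rho_t=\Psi(w)$ for an $\mathcal F'$-measurable map $\Psi$ on the simplex with
$$\mathrm{TV}(\Psi(w),\Psi(w'))\le L\|w-w'\|_1.$$
No floor is applied, and the dependence on particle positions is unrestricted. If the plug-in map in Assumption (A2) of Solinas et al. (2025) is $L$-Lipschitz in total variation, then their filter is $L$-stable.

## 4 Filtering with Floored Weights

Throughout this section the system satisfies Eq. 1. All proofs are in Appendix A.

### 4.1 Active Particles

The first result ties accuracy to the number of active particles, which can be counted at run time. Define
$$\alpha=\frac{\log\max(n,d)}{d},\qquad \Delta=\frac{\log d}{\alpha(1+\alpha)e^{2\alpha}}.$$
Always $\Delta\le d$, and $\Delta=\Theta(d)$ when $n$ is at most polynomial in $d$.

**Theorem 4.1 (All or nothing).** *Let $\tau>0$.*

*(a) On the event $N\ge d+1$, the particles and their features determine $y$ almost surely.*

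*(b) Fix $\varepsilon\in(0,1/2)$ and suppose $n\le(\log d)^{(1/2-\varepsilon)d}$. Then $\Delta\to\infty$, and there is $c=c(\sigma,\varepsilon)>0$ such that every $\tau$-floored filter satisfies*
$$\Pr\big(N\le d^{1-\varepsilon}\ \text{ and }\ \mathrm{BC}(b_t,\rho_t)>e^{-c\Delta}\big)\to0 .$$

Part (a) is the linear algebra of Section 2.2. Part (b) needs some bound on $n$, since in a large enough set the nearest particle alone locates $y$. Counting bits does not prove it: the identity of the active set could hold about $N\log n$ nats, far more than is needed to describe $y$ accurately. We instead bound from below the volume of the set of observations that produce the same features.

### 4.2 The Lower Bound

Process noise prevents any generator from crowding the top log-weights together. This limits $N$ and gives the main result.

**Theorem 4.2 (Particle lower bound).** *There is $c=c(\sigma)>0$ with the following properties.*

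*(a) If $\tau\ge1$ and $\log n\le c\,\Gamma(d,\tau)$, then every $\tau$-floored filter fails. Moreover, the set $S_t=(X_i',f_i)_{i\le n}$ has lost information $\Lambda_t=\Omega(\Delta)$, which tends to infinity.*

*(b) If $L\ge d$ and $\log n\le c\,\Gamma(d,\log L)$, then every $L$-stable filter fails.*

The theorem holds at each step separately, even if the filter starts the step with the exact belief. With polynomially many particles and $1\le\tau=o(\sqrt{d\log d})$, the set loses $\Omega(d)$ nats.

Part (b) limits any quantitative version of NBF's consistency theorem. A polynomial Lipschitz constant requires $e^{\Omega(d)}$ particles. Polynomially many particles require a Lipschitz constant of $e^{\Omega(\sqrt{d\log d})}$.

### 4.3 Tightness

A budget of order $\Gamma$ recovers the observation under a regularity condition. The condition holds, for example, when the generator is a Lipschitz flow, the drift is a Lipschitz map, and the forecast has bounded mean squared error per coordinate with probability tending to one.

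**Proposition 4.3 (Recovering the observation).** *Fix $K$. Suppose that, given the past, the $z_i$ are i.i.d. copies of a $K$-Lipschitz function of a standard Gaussian vector. Suppose also that their conditional mean is within $K\sqrt d$ of $y$ with probability tending to one. There is $C=C(\sigma,K)$ such that $\tau\ge1$ and $\log n\ge C\,\Gamma(d,\tau)$ imply $\Pr(N\ge d+1)\to1$.*

For linear drift, this gives a filter that succeeds.

**Theorem 4.4 (Matching filters).** *Fix $K$ and a horizon $t_{\max}$. Let $u_t=Wx_{t-1}$ and $b_0=\mathcal N(\mu_0,P_0)$, with $\|W\|$, $\|P_0\|$, and $d_x/d$ at most $K$. There is $C=C(\sigma,K,t_{\max})$ such that the following hold for NBF with an encoder and generator that may depend on the system and on $t$.*

*(a) If $\tau\ge1$ and $\log n\ge C\,\Gamma(d,\tau)$, some $\tau$-floored NBF succeeds at every $t\le t_{\max}$.*

*(b) If $L\ge d^{C}$, some $L$-stable NBF with $\log n\le C\,\Gamma(d,\log L)$ succeeds at every $t\le t_{\max}$.*

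In the simplest system the threshold has an exact leading constant. It is the importance sampling cost of the posterior *tempered* at inverse temperature $\log d/\tau$.

**Theorem 4.5 (Sharp threshold).** *Let $d_x=d$, $H=I$, and $u_t=0$, and suppose $1\le\tau=o(\sqrt{d\log d})$. Put $\beta=\log d/\tau$ and $s=\beta/\sigma^2$. Let $b^{(\beta)}$ be proportional to the prior times the $\beta$-th power of the likelihood, and let*
$$\mathcal D^*=\mathbb E\,\mathrm{KL}\big(b^{(\beta)}\,\|\,\mathcal N(0,I)\big)=\frac d2\Big[\log(1+s)-\frac s{1+s}+\frac{(1+\sigma^2)s^2}{(1+s)^2}\Big].$$
*Fix $\varepsilon\in(0,1)$. If $\log n\le(1-\varepsilon)\mathcal D^*$, every $\tau$-floored filter fails. If $\log n\ge(1+\varepsilon)\mathcal D^*$, the set posterior equals $b_t$ with probability tending to one.*

At $\tau=\log d$ this is the Chatterjee–Diaconis exponent. With a much wider range, an encoder can do far better than importance sampling. With a constant range, $\mathcal D^*\sim\frac d2\log\log d$.

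## 5 The NBF Benchmarks

**Lorenz-96.** After rescaling by the process noise, the Lorenz-96 benchmark of Solinas et al. (2025) has the form of Eq. 1, with $\sigma=4$ at the default evaluation noise. There the authors give the encoder residual vectors, two of which determine the observation. Theorem 4.2 shows how much this choice matters as the ring grows. Scalar weights with a fixed floor would need $e^{\Omega(d\log\log d)}$ particles.

**Pursuit–evasion.** This benchmark uses scalar weights with $\tau=30$. Its likelihood falls outside Eq. 1, but two elementary bounds apply.

**Proposition 5.1 (Log-score bounds).**

*(a) In any system whose exact forecast has a density $q_t$, every $\tau$-floored bootstrap filter that outputs a density and has $\Pr(N=1)>0$ satisfies*
$$\mathbb E\Big[\log\frac{\rho_t(x_t)}{q_t(x_t)}\,\Big|\,N=1\Big]\le\log\frac n{\Pr(N=1)}.$$

*(b) Let $k$ evaders lie in $[0,10]^2$. Let $y$ list their distances to $(5,5)$ in shuffled order, with Gaussian noise of standard deviation at most $0.05$. An explicit density that depends only on $y$ has expected negative log-likelihood at most $2.2172\,k+\log k!$, under every policy.*

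| Evaders | Reported NBF(512) | Reported NBF(2048) | Bound in (b) |
|---|---|---|---|
| 3 | 11.6 | 10.5 | 8.45 |
| 5 | 22.0 | 20.3 | 15.88 |

The reported values come from Table 2 of Solinas et al. (2025) and have standard errors of at most 1.0. Up to that error, lost information and model error together amount to at least 2.0 nats for three evaders and 4.4 nats for five.

Quadrupling $n$ gains 1.1 and 1.7 nats, close to the $\log4\approx1.4$ that (a) suggests when one particle is active. This is consistent with the floor being the cause of the gap, but it does not prove it.

## 6 Limitations

The theorems are asymptotic, and only Theorem 4.5 has a sharp constant. The superexponential regime begins when $\log d$ exceeds $\tau$, so with $\tau=30$ practical dimensions fall in the third or fourth row of the table in Section 1. Total variation is also a demanding criterion, and a good point estimate may need fewer particles.

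The lower bounds require that the current observation reach the filter only through scalar weights. They do not apply to residual vectors or to proposals that depend on the observation. Theorem 4.1 leaves the range $d^{1-\varepsilon}<N\le d$ undecided.

For nonlinear drift we prove recovery of the observation, but not accuracy of the whole filter. The filters of Theorem 4.4 use the system matrices, so they do not transfer zero-shot. We do not claim that they satisfy (A2) or that training finds them.

## 7 Conclusion

Under Eq. 1, a bootstrap filter that sees only floored weights can escape weight collapse only by reading weights far below the largest. It recovers the observation once $d+1$ particles clear the floor. With $d^{1-\varepsilon}$ of them it fails, even if it has exponentially many others. The number of active particles is therefore a useful diagnostic for learned filters, alongside the effective sample size. When that number is small, the remedy is to widen the range or to give the encoder the observation.

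## A Proofs

We take $d$ large throughout. We write $\phi$ for the standard Gaussian density in any dimension and $\Phi$ for the one-dimensional distribution function. A ball of radius $r$ in $\mathbb R^m$ has volume between $(4r^2/m)^{m/2}$ and $(2\pi er^2/m)^{m/2}$. We repeatedly use the identity
$$\sigma^2(\ell_i-\ell_j)=\langle y,z_i-z_j\rangle-\tfrac12\big(|z_i|^2-|z_j|^2\big).\tag{3}$$

The first lemma bounds how fast the Gaussian measure of a ball can grow. The bound does not depend on the centre, which is why our results hold for every generator. Put
$$\kappa=8\sqrt{d\alpha(1+\alpha)}\,e^{\alpha},\qquad\lambda=16\sqrt{\alpha(1+\alpha)}\,e^{2\alpha}.$$

**Lemma A.1 (Growth of Gaussian balls).** *Let $a\in\mathbb R^d$ and $\gamma\sim\mathcal N(0,I_d)$. Let $F(r)=\Pr(|a+\gamma|\le r)$ and $\tilde F=F+1/n$. For all $r>0$,*
$$F'(r)\le\kappa\tilde F(r),\qquad F'(r)/r\le\lambda\tilde F(r).$$
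*Consequently $\tilde F(r+s)\le e^{\kappa s}\tilde F(r)$ and $\tilde F(\sqrt{r^2+2s})\le e^{\lambda s}\tilde F(r)$ for $s\ge0$.*

*Proof.* Let $\mathcal B=\{|a+\gamma|\le r\}$, $J=-\log F(r)$, and $\zeta=d-|\gamma|^2-\langle a,\gamma\rangle$. The divergence theorem for the field $(a+\gamma)\phi(\gamma)$ gives $rF'(r)=\mathbb E[\zeta1_{\mathcal B}]$. For $s\ge0$,
$$\mathbb Ee^{s\zeta}=e^{sd}(1+2s)^{-d/2}\exp\frac{s^2|a|^2}{2(1+2s)}\le e^{s^2(d+|a|^2)}.$$
By Jensen's inequality, $s\,\mathbb E[\zeta\mid\mathcal B]\le J+s^2(d+|a|^2)$. Optimizing over $s$ gives
$$F'(r)/F(r)\le2\sqrt J\,(\sqrt d+|a|)/r.$$

If $|a|>r$, the ball lies in a half-space at distance $|a|-r$ from the origin. Hence $|a|\le r+\sqrt{2J}$ in all cases. Bounding $\phi$ by its maximum gives $F(r)\le(er^2/d)^{d/2}$, that is, $1/r\le\sqrt{e/d}\,e^{J/d}$. Substituting both bounds, and using $1+\sqrt{2x}\le\sqrt{3(1+x)}$,
$$\frac{F'(r)}{F(r)}\le8\sqrt{J(1+J/d)}\,e^{J/d},\qquad\frac{F'(r)}{rF(r)}\le16\sqrt{(J/d)(1+J/d)}\,e^{2J/d}.$$

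The right sides increase with $J$ and equal $\kappa$ and $\lambda$ at $J=\alpha d$. This proves the claim when $J\le\alpha d$. After multiplication by $F=e^{-J}$, both decrease on $J\ge1$ when $d\ge5$. So for $J>\alpha d$ we have $F'\le\kappa e^{-\alpha d}\le\kappa/n$ and $F'/r\le\lambda/n$. Integrating gives the last two inequalities. ∎

Let $R=(\min_ir_i^2+2\sigma^2\tau)^{1/2}$, so that $i$ is active exactly when $r_i<R$. Let $\psi(s)=-\log(2\Phi(s)-1)$. The pressure that the floored particles put on the observation at scale $\eta$ is measured by
$$\Sigma_\eta=\sum_{j\notin A}\psi\Big(\frac{r_j-R}{4\eta}\Big).$$
We bound $N$ and $\Sigma_\eta$ by leaving out one particle, as in the privacy analysis of report-noisy-max (Dwork and Roth, 2014).

**Lemma A.2 (Particles near the floor).** *For an absolute constant $C$:*

*(a) $\mathbb EN_\tau\le2e^{\lambda\sigma^2\tau}$ for every $\tau>0$.*

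*(b) If $a,M\ge1$ and $\eta=a/(4\kappa)$, then $\mathbb E[\Sigma_\eta1_{N\le M}]\le Ce^{a^2}M$.*

*Proof.* The case $n=1$ is trivial. Otherwise condition on $\mathcal F$ and $y$. The $r_i$ are then independent, and their distribution functions $F_i$ satisfy Lemma A.1. Let $r_{-i}=\min_{j\ne i}r_j$, and let $R_{-i}$ and $N_{-i}$ be the values of $R$ and $N$ for the set without particle $i$. These are independent of $r_i$, and $i$ is active exactly when $r_i<R_{-i}$.

Almost surely one particle is strictly nearest, so $\sum_i\mathbb E\tilde F_i(r_{-i})=2$. Therefore
$$\mathbb EN\le\sum_i\mathbb E\tilde F_i(R_{-i})\le2e^{\lambda\sigma^2\tau}.$$

For (b), an inactive particle $i$ has $R=R_{-i}$ and $N=N_{-i}$. Since $F_i'(R_{-i}+s)\le\kappa e^{\kappa s}\tilde F_i(R_{-i})$,
$$\mathbb E[\Sigma_\eta1_{N\le M}]\le\Big(a\int_0^\infty\psi(s)e^{as}\,ds\Big)\sum_i\mathbb E\big[\tilde F_i(R_{-i})1_{N_{-i}\le M}\big].$$
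The function $\psi$ is integrable on $(0,1)$ and at most $2e^{-s^2/2}$ for $s\ge1$. So the first factor is $O(e^{a^2})$. The second factor is at most $1+\sum_i\Pr(i\in A,\,N_{-i}\le M)$. Removing a particle never deactivates another, so $N_{-i}\le M$ implies $N\le M+1$. The second factor is thus at most $M+2$. ∎

Let $\mathcal G$ be generated by $\mathcal F'$ and the features. Let $V$ be the orthogonal complement of $\{z_i-z_j:i,j\in A\}$, and let $m=\dim V\ge d-N+1$. We use the inequality of Šidák (1967): under a centred Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities. Its use for volume bounds follows Gluskin (1989).

**Lemma A.3 (The observation remains spread out).** *Let $0<\eta\le1$. When $m\ge1$, the law of $y$ given $\mathcal G$ has a density on a translate of $V$. At each point consistent with the features, this density is at most $(2\pi\eta^2)^{-m/2}e^{\Sigma_\eta}$, with $\Sigma_\eta$ evaluated at that point.*

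*Proof.* Given $\mathcal F'$, the density $p$ of $y$ is a mixture of Gaussians with covariance $(1+\sigma^2)I$. Each component, and hence $p$, satisfies
$$p(y+\delta)+p(y-\delta)\ge2p(y)\,e^{-|\delta|^2/(2\eta^2)}.\tag{4}$$
By Eq. 3, knowing the features is equivalent to knowing $A$ and the projection of $y$ onto $V^\perp$. There are finitely many possible active sets. By Fubini's theorem, the conditional density is therefore $p/\int_{\mathcal C}p$ on the cell $\mathcal C$ of points in $y+V$ whose active set is $A$.

Let $z_*$ be the particle nearest to $y$, and define the symmetric set
$$\mathcal K=\big\{\delta\in V:\ |\langle\delta,z_*-z_j\rangle|\le\tfrac12r_j(r_j-R)\ \text{ for all }j\notin A\big\}.$$
Moving $y$ by $\delta\in V$ preserves the log-weight differences within $A$. For $j\notin A$,
$$\sigma^2(\ell_*-\ell_j-\tau)=\tfrac12(r_j^2-R^2)\ge\tfrac12r_j(r_j-R),$$
so by Eq. 3 particle $j$ stays inactive when $\delta\in\mathcal K$. Hence $y+\mathcal K\subseteq\mathcal C$.

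Under $\delta\sim\mathcal N(0,\eta^2I_V)$, the variable $\langle\delta,z_*-z_j\rangle$ has standard deviation at most $2\eta r_j$. Šidák's inequality gives $\Pr(\delta\in\mathcal K)\ge e^{-\Sigma_\eta}$. By Eq. 4 and the symmetry of $\mathcal K$,
$$\int_{\mathcal C}p\ge p(y)\int_{\mathcal K}e^{-|\delta|^2/(2\eta^2)}d\delta\ge p(y)(2\pi\eta^2)^{m/2}e^{-\Sigma_\eta}.\qquad∎$$

### Proof of Theorem 4.1

Given $\mathcal F$, the $z_i$ have a joint density. Any $d+1$ of them are therefore affinely independent almost surely, and Eq. 3 gives (a).

In (b), $\alpha\le(\frac12-\varepsilon)\log\log d$, so $\Delta\ge(\log d)^{2\varepsilon}/(\log\log d)^2\to\infty$.

**The observation is not localized.** Take $a^2=\frac\varepsilon2\log d$ and $\eta=a/(4\kappa)$. Since $\kappa\ge8\sqrt{\log d}$, we have $\eta\le1$. Let
$$\mathcal E=\{N\le d^{1-\varepsilon},\ \Sigma_\eta\le d/2\}.$$
Lemma A.2(b) and Markov's inequality give
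$$\Pr(N\le d^{1-\varepsilon},\ \mathcal E^c)=O(d^{-\varepsilon/2}).\tag{5}$$
On $\mathcal E$ we have $m\ge d/2$, so Lemma A.3 bounds the conditional density by $(2\pi\eta^2)^{-m/2}e^m$. Put $\varrho^2=e^{-5}d\eta^2/2$, which is a constant multiple of $\varepsilon\Delta$. The volume bound for balls gives, for every point $y_0$,
$$\Pr\big(\mathcal E,\ |y-y_0|\le\varrho\ \big|\ \mathcal G\big)\le e^{-d/2}.\tag{6}$$
Indeed, when $m\ge d/2$ the left side is at most $(e^3\varrho^2/(m\eta^2))^{m/2}\le e^{-m}$, and otherwise it is zero.

**Distant observations give distant beliefs.** Given the past, the belief is the member
$$b^y(x)=q_t(x)\exp\Big(\frac{\langle y,Hx\rangle}{\sigma^2}-\frac{|Hx|^2}{2\sigma^2}-Z(y)\Big)$$
of an exponential family, with $\nabla^2Z=\sigma^{-4}\mathrm{Cov}_{b^y}(Hx)$. The forecast $q_t$ is a mixture of Gaussians with identity covariance. So under $b^y$, the vector $Hx$ is a mixture of Gaussians with covariance $\frac{\sigma^2}{1+\sigma^2}I$. Thus $\nabla^2Z\succeq I/(\sigma^2(1+\sigma^2))$, and
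$$\mathrm{BC}(b^y,b^{y'})=\exp\Big(Z\big(\tfrac{y+y'}2\big)-\tfrac{Z(y)+Z(y')}2\Big)\le\exp\Big(-\frac{|y-y'|^2}{8\sigma^2(1+\sigma^2)}\Big).\tag{7}$$

**No output fits them all.** Let $y'$ be a conditionally independent copy of $y$ given $\mathcal G$, and let $\mathcal E'$ be the corresponding event. The output $\rho_t$ is $\mathcal G$-measurable. By Cauchy–Schwarz and Eqs. 6 and 7,
$$\begin{aligned}\mathbb E\big[1_{\mathcal E}\mathrm{BC}(b^y,\rho_t)\mid\mathcal G\big]^2&\le\int\mathbb E\big[1_{\mathcal E}\sqrt{b^y(x)}\mid\mathcal G\big]^2dx\\&=\mathbb E\big[1_{\mathcal E}1_{\mathcal E'}\mathrm{BC}(b^y,b^{y'})\mid\mathcal G\big]\le e^{-d/2}+e^{-c_1\Delta}\end{aligned}$$
for some $c_1(\sigma,\varepsilon)>0$. Since $\Delta\le d$, we get $\mathbb E[1_{\mathcal E}\mathrm{BC}]\le2e^{-2c\Delta}$ for a small $c$. Markov's inequality and Eq. 5 complete the proof. ∎

### Proof of Theorem 4.2

**Part (a).** Let $B=\log d/\tau$ and take $c\le1/40$. If $n\le\sqrt d$, then $N\le\sqrt d$.

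Otherwise $\log d\le2\log n$. The hypothesis then gives $\log n\le2cd\log(1+B^2)$, and so $\alpha\le4c\log(1+B^2)$. Since $\alpha(1+\alpha)e^{4\alpha}\le e^{6\alpha}-1$ and $24c\le1$,
$$\lambda^2\le256\big((1+B^2)^{24c}-1\big)\le256\cdot24\,cB^2.$$
Choose $c$ so small that $\lambda\sigma^2\le B/2$. Lemma A.2(a) gives $\mathbb EN\le2\sqrt d$. Also $B\le\log d$, so $\alpha\le\frac14\log\log d$.

In both cases $\Pr(N\le d^{3/4})\to1$, and Theorem 4.1(b) applies with $\varepsilon=1/4$. Eq. 2 shows that the filter fails. Taking $\rho_t$ to be the set posterior gives $\Lambda_t=\Omega(\Delta)$.

**Part (b).** Put $\tau=2\log(Ld)\le4\log L$. Then $\Gamma(d,\tau)\ge\Gamma(d,\log L)/16$, so (a) applies after dividing $c$ by 16. Let $w^\tau$ be $w$ restricted to the active set and renormalized. It is a function of the features, so the output $\Psi(w^\tau)$ fails. Moreover,
$$\|w-w^\tau\|_1=2\sum_{i\notin A}w_i\le2\sum_{i\notin A}e^{\ell_i-\max_j\ell_j}\le2\int_\tau^\infty e^{-s}N_s\,ds.$$
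If $n\le\sqrt d$, this is at most $2\sqrt d\,e^{-\tau}$. Otherwise $\lambda\sigma^2\le B/2\le1/2$, and by Lemma A.2(a) its expectation is at most $8e^{-\tau/2}$. In both cases $\mathbb E\,\mathrm{TV}(\Psi(w),\Psi(w^\tau))\le8/d$, so $\Psi(w)$ fails too. ∎

### Proof of Proposition 4.3

When the $r_i$ are i.i.d. with a smooth distribution function $F$, the count $N$ is governed by $h(r)=F'(r)/(rF(r))$. This is the derivative of $\log F$ with respect to $r^2/2$.

**Lemma A.4 (From slopes to counts).** *Each of the following holds with probability $1-O(1/\log d)$.*

*(a) If $n>d\log d$, and $\sigma^2\tau h>\log(d\log^2d)$ wherever $F\le d\log d/n$, then $N\ge d+1$.*

*(b) If $\sigma^2\tau h\le\log M$ wherever $F\ge1/(n\log d)$, then $N\le M\log^2d$.*

*Proof.* The $F(r_i)$ are i.i.d. uniform. So with the stated probability, the smallest distance satisfies $1/(n\log d)\le F(r_{(1)})\le\log d/n$.

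In (a), Markov's inequality also gives $F(r_{(d+1)})\le d\log d/n$. Then $\log F$ grows by at most $\log(d\log^2d)$ between $r_{(1)}$ and $r_{(d+1)}$, which forces $r_{(d+1)}^2-r_{(1)}^2<2\sigma^2\tau$.

In (b), $F(R)\le M\log d/n$. At most $M\log d$ of the uniform variables lie below this level in expectation, and Markov's inequality concludes. ∎

To prove the proposition, condition on the past and on a $y$ within $K\sqrt d$ of the mean. By the Gaussian Poincaré inequality, each coordinate of $z_i$ has variance at most $K^2$, so $\mathbb Er_i^2\le2K^2d$.

Take $C\ge4$, and let $r$ satisfy $F(r)\le d\log d/n$. Then $F(r)\le n^{-1/2}$, and Markov's inequality gives $r\le2K\sqrt d$. By Lemma A.4(a), it suffices to show $h(r)\ge2B/\sigma^2$, where $B=\log d/\tau$.

**Case $B\le1$.** The distance $r_i$ is a $K$-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality (Borell, 1975) gives $\Phi^{-1}(F(r+s))\ge\Phi^{-1}(F(r))+s/K$ for $s\ge0$. Hence, for small $F$,
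$$F'\ge\phi(\Phi^{-1}(F))/K\ge F\sqrt{\log(1/F)}\,/K.$$
Here $\log(1/F)\ge\frac12\log n\ge CdB^2/4$. So $h(r)\ge\sqrt C\,B/(4K^2)$, which is enough for large $C$.

**Case $B>1$.** The density of $z_i$ at $y+v$ is
$$e^{-|v|^2/2}\,\mathbb E\big[\phi(y-HU_i)\,e^{\langle v,HU_i-y\rangle}\big].$$
Its average over $|v|=s$ is $e^{-s^2/2}\chi(s)$, where $\chi$ is nondecreasing because it is an average of hyperbolic cosines. Jensen's inequality gives $\chi(0)\ge(2\pi)^{-d/2}e^{-K^2d}$.

In polar coordinates, $F(\theta r)\ge\theta^de^{-(\theta^2-1)r^2/2}F(r)$ for $\theta\ge1$. Differentiating at $\theta=1$ gives $h(r)\ge d/r^2-1$. The lower bound on $\chi(0)$ gives $F(r)\ge(c_2r^2/d)^{d/2}$ with $c_2=\frac2\pi e^{-6K^2}$. Therefore
$$h(r)+1\ge c_2n^{1/d}\ge c_2(1+B^2)^C\ge c_22^CB,$$
which is again enough for large $C$. ∎

### Proof of Theorem 4.4

The exact belief is the Kalman posterior $\mathcal N(\mu_t,P_t)$, with
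$$\mu_t=W\mu_{t-1}+G_t(y_t-HW\mu_{t-1}).$$
The covariances $P_t$ and gains $G_t$ are deterministic, and their norms are bounded in terms of $\sigma$, $K$, and $t_{\max}$. Also $P_t\succeq\frac{\sigma^2}{1+\sigma^2}I$. Hence $\mathrm{TV}(\mathcal N(\mu,P_t),\mathcal N(\mu',P_t))=O(|\mu-\mu'|)$.

Let $\bar X$ be the unweighted mean of the propagated particles, and let $\hat y$ be an estimate of $y_t$ computed from the set. The encoder outputs
$$\hat\mu_t=\bar X+G_t(\hat y-H\bar X),\qquad\hat\mu_0=\mu_0,$$
and the generator is $\mathcal N(\hat\mu_t,P_t)$.

We show by induction that $|\hat\mu_t-\mu_t|\to0$ in probability. Given the past, the propagated particles are i.i.d. $\mathcal N(W\hat\mu_{t-1},WP_{t-1}W^\top+I)$. By the inductive hypothesis, Proposition 4.3 applies, with a constant $C_0\ge4$ in the role of its $C$. Moreover, $\mathbb E|\bar X-W\hat\mu_{t-1}|^2=O(d/n)\to0$. When $\hat y=y_t$,
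$$\hat\mu_t-\mu_t=(I-G_tH)(\bar X-W\mu_{t-1}).$$
It therefore suffices to construct $\hat y$ with $\Pr(\hat y=y_t)\to1$.

**Part (a).** Solve Eq. 3 on the active set if $N\ge d+1$, and put $\hat y=0$ otherwise.

**Part (b).** Put $\tau=\frac12\log L$ and $n=\lceil e^{C_0\Gamma(d,\tau)}\rceil$, noting that $\Gamma(d,\tau)\le4\Gamma(d,\log L)$. If $L\ge d^C$ with $C\ge10$ large enough, then $\alpha\le1$ and $\lambda\sigma^2\le1/2$.

*The weights are not too small.* By Lemma A.2(a),
$$\mathbb E\sum_ie^{\ell_i-\max_j\ell_j}=\int_0^\infty e^{-s}\,\mathbb EN_s\,ds\le4.$$
So with probability tending to one, the $d+1$ nearest particles all have $w_i\ge\omega:=e^{-\tau}/d$.

*Their simplex is not too flat.* Condition on $\mathcal F$ and $y$. Let $\mathcal B$ be the ball of radius $r$ about $y$, and cut it by a hyperplane with unit normal $\nu$. Apply the divergence theorem on one cap to $\nu$ times the density of $z_i$. With $\gamma=z_i-HU_i$, the integral of that density over the flat face is at most
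$$F_i'(r)+\mathbb E\big[|\langle\nu,\gamma\rangle|1_{z_i\in\mathcal B}\big]\le2\kappa\tilde F_i(r).$$
The last step uses Lemma A.1 and splits the expectation at $|\langle\nu,\gamma\rangle|=\sqrt{2\alpha d}\le\kappa$. So $z_i$ lies in $\mathcal B$ and within $d^{-2}$ of the hyperplane with probability at most $4\kappa d^{-2}\tilde F_i(r)$.

Take the hyperplane through the $d$ nearest of the other particles, and let $r$ be their $(d+1)$-th smallest distance. Then $z_i\in\mathcal B$ exactly when $i$ is among the $d+1$ nearest particles. Summing over $i$, the probability that their simplex has an altitude below $d^{-2}$ is at most $4\kappa d^{-2}(d+2)=O(d^{-1/2})$.

*A Lipschitz inverse.* Fix the particles. Let $\mathcal Y$ be the compact set of $y$ such that $|y-H\bar X|\le d$ and some $d+1$ particles with $w_i(y)\ge\omega$ form a simplex with all altitudes at least $d^{-2}$. We have shown that $\Pr(y_t\in\mathcal Y)\to1$.

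For $y,y'\in\mathcal Y$, put $\delta=\|w(y)-w(y')\|_1$. If $\delta\ge\omega/2$, then $|y-y'|\le4d\delta/\omega$. Otherwise, label the simplex of $y$ as $z_0,\dots,z_d$. On it, $|\log w_i(y)-\log w_i(y')|\le2\delta/\omega$, and Eq. 3 gives
$$|\langle y-y',z_i-z_0\rangle|\le4\sigma^2\delta/\omega.$$
The basis dual to $(z_i-z_0)_{i=1}^d$ consists of vectors whose lengths are reciprocal altitudes. Hence $|y-y'|\le4\sigma^2d^3\delta/\omega$.

The map $w(y)\mapsto y$ is thus well defined and $O(d^4e^\tau)$-Lipschitz on $w(\mathcal Y)$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extending each coordinate gives an $O(d^{4.5}\sqrt L)$-Lipschitz map $\hat y(w)$, which we take to be zero if $\mathcal Y$ is empty. Since $L\ge d^{10}$, the resulting filter is $L$-stable. ∎

### Proof of Theorem 4.5

The link between extreme order statistics and a tilted law is familiar from the random energy model (Derrida, 1981). We need it at the resolution of the top $d$ particles, and we obtain this from concavity.

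The $z_i$ are i.i.d. $\mathcal N(0,I)$ for every generator. Condition on a $y$ with $|y|^2=(1+o(1))(1+\sigma^2)d$, which holds with probability tending to one. Let $U=|z-y|^2/2$ for $z\sim\mathcal N(0,I)$, and let $g(u)=\log\Pr(U\le u)$. The Gaussian measure is log-concave (Prékopa, 1973), so $\log F$ is concave and increasing in $r$. Hence $g$ is concave, and $g'(r^2/2)=h(r)$.

**Tilting.** The law proportional to $\phi\,e^{-\theta U}$ is $\mathcal N(\frac\theta{1+\theta}y,\frac1{1+\theta}I)$. Let $\bar u_\theta$ and $v_\theta$ be the mean and variance of $U$ under this law, and let $\mathcal D(\theta)$ be its divergence from $\phi$. Then
$$v_\theta=-\frac{d\bar u_\theta}{d\theta}=\frac d{2(1+\theta)^2}+\frac{|y|^2}{(1+\theta)^3},\qquad\mathcal D(\theta)=\int_0^\theta\vartheta\,v_\vartheta\,d\vartheta.$$
In particular $\mathcal D(s)=(1+o(1))\mathcal D^*$. Put $M=s^2v_s$. Since $v_\theta$ decreases, $\mathcal D(s)\ge M/2$ and $\mathcal D(a\theta)\le a^2\mathcal D(\theta)$ for $a\ge1$. The assumption on $\tau$ gives $M/\log d\to\infty$.

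Let $\bar u_\theta^+=\bar u_\theta+2\sqrt{v_\theta}$. Chernoff's bound, and Chebyshev's inequality under the tilted law, give
$$g(\bar u_\theta)\le-\mathcal D(\theta),\qquad g(\bar u_\theta^+)\ge-\mathcal D(\theta)-2\theta\sqrt{v_\theta}-1.\tag{8}$$

**Slopes.** Let $\theta_1<\theta_2$ be fixed multiples of $s$ in $[s/2,2s]$. On this interval $v_\theta/v_s\in[1/8,8]$, so $\bar u_{\theta_1}-\bar u_{\theta_2}=\Theta(M/s)$. Also
$$\theta_1\le\frac{\mathcal D(\theta_2)-\mathcal D(\theta_1)}{\bar u_{\theta_1}-\bar u_{\theta_2}}\le\theta_2.$$
The corrections in Eq. 8 are $O(\sqrt M/s)$ in the argument and $O(\sqrt M)$ in the value, which are of smaller order. So the chord of $g$ from $\bar u_{\theta_2}$ to $\bar u^+_{\theta_1}$ has slope at least $(1-o(1))\theta_1$. The chord from $\bar u^+_{\theta_2}$ to $\bar u_{\theta_1}$ has slope at most $(1+o(1))\theta_2$. By concavity,
$$g'\ge(1-o(1))\theta_1\ \text{ on }(0,\bar u_{\theta_2}],\qquad g'\le(1+o(1))\theta_2\ \text{ on }[\bar u_{\theta_1},\infty).\tag{9}$$

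Put $\delta=\varepsilon/10$, and recall that $\sigma^2\tau s=\log d$.

**Above the threshold.** Suppose $\log n\ge(1+\varepsilon)\mathcal D^*$ and $e^{g(u)}\le d\log d/n$. Since $(1+3\delta)^2<1+\varepsilon$, Eq. 8 gives $u\le\bar u^+_{(1+3\delta)s}\le\bar u_{(1+2\delta)s}$. By Eq. 9, $g'(u)\ge(1+\delta-o(1))s$. Lemma A.4(a) and Theorem 4.1(a) show that the set determines $y$ with probability tending to one. In this system $y$ determines $b_t$, so the set posterior then equals $b_t$.

**Below the threshold.** Suppose $\log n\le(1-\varepsilon)\mathcal D^*$ and $e^{g(u)}\ge1/(n\log d)$. Since $(1-2\delta)^2>1-\varepsilon$, Eq. 8 gives $u\ge\bar u_{(1-2\delta)s}$. By Eq. 9, $g'(u)\le(1-\delta+o(1))s$. Lemma A.4(b) gives $\Pr(N\le d^{1-\delta/2})\to1$.

Finally, $\tau\ge1$ implies $\mathcal D^*\le(1+o(1))\frac d2\log\log d$. So Theorem 4.1(b) applies with $\delta/2$ in place of $\varepsilon$, and every $\tau$-floored filter fails. ∎

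### Proof of Proposition 5.1

**Part (a).** When $N=1$, the index of the active particle determines all the features. So $\rho_t$ is one of $n$ $\mathcal F'$-measurable densities $\rho^{(i)}$. Given $\mathcal F'$, the state has law $q_t$. Hence
$$\mathbb E\Big[1_{N=1}\frac{\rho_t(x_t)}{q_t(x_t)}\Big]\le\sum_{i=1}^n\mathbb E\frac{\rho^{(i)}(x_t)}{q_t(x_t)}\le n.$$
Divide by $\Pr(N=1)$ and apply Jensen's inequality.

**Part (b).** Let $a_j$ be the distance of evader $j$ from the sensor, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density with $s=0.05$. Define
$$\rho(x\mid y)=\frac1{k!}\sum_{\varpi}\prod_{j=1}^k\frac{\phi_s(a_j-y_{\varpi(j)})+\phi_s(a_j+y_{\varpi(j)})}{2\pi a_j},$$
where $\varpi$ ranges over permutations. In polar coordinates, each factor integrates to one over $\mathbb R^2$.

To bound $\rho$ from below, keep only the true assignment and the first term of each numerator. We have $a_j\le5\sqrt2$, and the noise variance is at most $s^2$. Therefore
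$$\mathbb E[-\log\rho(x\mid y)]\le\log k!+k\Big(\log(10\sqrt2\,\pi)+\tfrac12\log(2\pi es^2)\Big)\le\log k!+2.2172\,k.\qquad∎$$
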